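# MINIMAX RATES, UP TO LOGARITHMS, FOR AVERAGES OF BOUNDED DENSITIES AND FOR THEIR PARTIAL DERIVATIVES IN SYMMETRIC INVARIANT FAMILIES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary

Let $X_1,\dots,X_n$ be independent $k$-variate observations whose densities $p_1,\dots,p_n$ lie in a family $\mathscr F$. Many compound decision rules require estimates of $\bar p=n^{-1}\sum p_i$ and of its partial derivatives $\partial^\nu\bar p$. Susarla and Kumar (1975) carried the kernel method of Parzen (1962) and Cacoullos (1966) over to this problem. When the members of $\mathscr F$ have bounded partials of order $s$, they obtained the mean squared error $O(n^{-2(s-|\nu|)/(2s+k)})$, as for identically distributed observations.

Their conditions define a convex family, so $\bar p$ is no more complicated than a single $p_i$. Many natural families are not convex. Examples are parametric families, densities that are rough in only a few unknown directions, and densities with an edge in an unknown place. An average of such densities can be much more complicated than any one of them, yet much simpler than a general function of the same smoothness. This raises the question of how the family determines the accuracy with which the average can be estimated.

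At a fixed point, the question is addressed by moduli of continuity (Donoho and Liu (1991), Polyanskiy and Wu (2019)). Garg et al. (2023) treat unrestricted distributions on a finite set. For integrated error, the theory of Birgé (1983) and Yang and Barron (1999) leads to the metric entropy of the convex hull of $\mathscr F$, and the difficulty is to find that entropy. Upper bounds in terms of the entropy of $\mathscr F$ were given by Dudley (1987), Ball and Pajor (1990), Carl, Kyrezi and Pajor (1999), Bousquet, Koltchinskii and Panchenko (2002) and others; see Carl, Hinrichs and Rudolph (2014). These concern the worst set with a given entropy and can have the wrong exponent for a particular family. Matching lower bounds have been found case by case, for instance by Siegel and Xu (2024) for ridge dictionaries.

We give a two-sided formula. The densities are uniformly bounded and defined on the torus, and the loss is integrated squared error. The results below hold up to powers of $\log n$ and an additive term $1/n$.

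**(i) The average.** Let $\mathscr F$ be any family some mixture of which is bounded away from zero. The minimax risk for $\bar p$ is
$$\inf_V\Big[\frac{\dim V}{n}+\sup_{\delta>0}\min\Big\{\delta^2,\ \delta\sqrt{H_V(\delta)/n}\Big\}\Big],$$
where $V$ runs over linear spaces and $H_V$ is the entropy of $\mathscr F$ itself, taken modulo $V$ (Theorem 3.2). The convex hull does not appear.

**(ii) Partial derivatives.** If $\mathscr F$ is translation invariant and has Sobolev smoothness greater than $|\nu|$, a corresponding formula gives the risk for each pure or mixed partial derivative (Theorem 3.3). For $\nu\ne0$ the lower bound needs a symmetry condition.

**(iii) Rates.** Under the same conditions, if $\mathscr F$ is obtained by shifting, rotating and rescaling a collection of shapes, the infimum can be evaluated (Theorem 3.4). Suppose that at frequency $\lambda$ the shapes have size $\lambda^{-b}$ and entropy $\lambda^d$, in the sense of conditions $(C_1)$–$(C_3)$ below. Then the risk is $n^{-a}$, where
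$$a=\min\Big\{\frac{2b+k-d-2|\nu|}{2b+2k-d},\ \frac{2(b-|\nu|)}{2b+d}\Big\}. \tag{1.1}$$
For $d=k$ this is the exponent of Susarla and Kumar with $s=b$. For $d<k$ it is larger, and every kernel estimator misses it by a power of $n$ (Corollary 3.2).

The lower bounds rest on a dimension-free theorem about convex sets (Theorem 3.1). It says that a convex set of small entropy in a Hilbert space lies close to the sum of a subspace of small dimension and a set of small Gaussian width.

Section 2 fixes notation and Section 3 contains the results and their proofs. Section 4 verifies $(C_1)$–$(C_3)$ for three kinds of families. Section 5 discusses scope and limitations.

## 2. Notation

Let $\mathbb T=R^k/Z^k$. Functions are real, $\|\cdot\|$ is the $L_2$ norm or the norm of the Hilbert space at hand, and $W^s$ is the $L_2$ Sobolev space of order $s$. For a multi-index $\nu$ put
$$R_n^{(\nu)}=\inf_{\hat g}\ \sup_{p_1,\dots,p_n\in\mathscr F}E\|\hat g-\partial^\nu\bar p\|^2 ,$$
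the infimum being over all estimators. The closed convex hull of $\mathscr F$ in $L_2(\mathbb T)$ is $\mathscr K$. We write $P_V^\perp$ for the projection onto the orthogonal complement of $V$, and $P_S$ for the projection onto the frequencies in a set $S=-S\subset Z^k$. All sets of frequencies below are symmetric in this sense.

Throughout, $n\ge3$ and $L=\log n$. Unless otherwise stated, the positive constants $c,C$ depend only on $k$, $\nu$ and the numbers $s$, $M$ of Section 3. We write $x\preceq y$ if $x\le CL^C(y+1/n)$, and $x\approx y$ if both $x\preceq y$ and $y\preceq x$.

For a set $A$ in a Hilbert space, $H(A,\delta)$ is the logarithm of the least number of closed balls of radius $\delta$ that cover $A$. The centres can be moved into $A$ by doubling the radius. Put
$$r_n(A)=\inf_{\delta>0}\{\delta^2+H(A,\delta)/n\},\qquad \Phi_n(A)=\sup_{\delta>0}\min\big\{\delta^2,\ \delta\sqrt{H(A,\delta)/n}\big\},$$
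$$\Psi_n(A)=\inf_V\{\dim V/n+\Phi_n(P_V^\perp A)\},$$
where $V$ runs over finite-dimensional subspaces. These three functionals are applied only to subsets of a ball of radius $C$. From the definitions, $\Phi_n$ increases with $A$, and for linear $T$,
$$\Phi_n(TA)\le\max(1,\|T\|^2)\Phi_n(A),\qquad \Phi_n(A+A')\le4\max\{\Phi_n(A),\Phi_n(A')\}. \tag{2.1}$$
If $A$ has diameter $\Delta$, then $H(A,\delta)=0$ for $\delta\ge\Delta$ and $H(A,\delta)\ge\log2$ for $\delta<\Delta/2$. Hence
$$c\min(\Delta^2,1/n)\ \le\ r_n(A),\ \Phi_n(A),\ \Psi_n(A)\ \le\ \Delta^2. \tag{2.2}$$

The Gaussian width of a bounded finite-dimensional set is $w(A)=E\sup_{x\in A}\langle x,G\rangle$, where $G$ is standard normal. It is subadditive and is unchanged by taking the convex hull, and $w(TA)$ is a convex function of $T$. We also use the standard inequalities (see Pisier (1989))
$$w(A)\le\sup_{x\in A}\|x\|\sqrt{2\log|A|},\qquad w(TA)\le\|T\|\,w(A), \tag{2.3}$$
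and Sudakov's inequality: if $A$ contains $N$ points at mutual distance at least $\delta$, then $\delta\sqrt{\log N}\le Cw(A)$.

## 3. Results

Each statistical result uses some of the following conditions, in which $M\ge1$.

$(B_1)$ For some real $s>|\nu|$, $\|p\|_{W^s}\le M$ for all $p\in\mathscr F$.

$(B_2)$ $p\le M$ for all $p\in\mathscr F$.

$(B_3)$ Some $p_0\in\mathscr K$ satisfies $p_0\ge1/M$.

$(B_4)$ $1-(p-1)/M\in\mathscr K$ for all $p\in\mathscr F$.

The symmetry condition $(B_4)$ says that a departure from uniformity can be reversed after it is scaled down. For $\nu=0$, condition $(B_1)$ allows discontinuous densities.

### 3a. Entropy of a convex hull

**THEOREM 3.1.** *Let $K$ be a convex set of diameter at most $\Delta$ in a Hilbert space. Suppose $H(K,\varepsilon)\le D$, where $D\ge1$, and put $l=\lceil2\log_2(2+\Delta/\varepsilon)\rceil$. Then there are a subspace $V$ and a finite set $\mathscr N'$ such that $P_V^\perp K$ lies within $2\varepsilon$ of $\mathscr N'$ and*
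$$\dim V\le CD,\qquad w(\mathscr N')\le Cl^2\varepsilon\sqrt D .$$
*The constant $C$ is absolute.*

**REMARK.** Conversely, the conclusion and Sudakov's inequality give $H(K,4\varepsilon)\le Cl^4D$. The closest earlier results known to us are those of Milman and Pisier (1987) and Pisier (1989), which control widths by volume or entropy numbers at all scales. Here only one scale is given, and there is no bound on the dimension.

The proof combines four known devices:

- trace duality, in the manner of Figiel and Tomczak-Jaegermann (1979);
- the polynomial argument in Pisier's bound for the $K$-convexity constant;
- Maurey's sampling method (Pisier (1981));
- repeated midpoints, as used for approximately convex sets (see Dilworth, Howard and Roberts (1999)).

**PROOF.** Let $\mathscr N\subset K$ be a $2\varepsilon$-net with at most $e^D$ points. We work in its linear span, with $G$ standard normal there. Write $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_{\rm HS}$ for the trace and Hilbert–Schmidt norms, and $\|Y\|_2=(E\|Y\|^2)^{1/2}$ for a random vector $Y$. Put $\sigma=l^2\varepsilon/\sqrt D$ and
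$$\beta=\min_U\{w((I-U)\mathscr N)+\sigma\|U\|_{\rm tr}\}, \tag{3.1}$$
the minimum being over all linear operators. We first show that $\beta\le C\sigma D$.

*Step 1: duality.* Let $\mathscr U$ be the set of matrices $u=E[F(G)G^{\mathsf T}]$, where $F$ runs over the measurable maps into $\operatorname{conv}\mathscr N$. It is convex. It is compact, because these maps form a weakly compact subset of $L_2$. Moreover
$$w((I-U)\mathscr N)=\max_{u\in\mathscr U}\operatorname{tr}((I-U)u).$$
The minimax theorem and the duality between the trace and operator norms give
$$\beta=\max\{\operatorname{tr}u:\ u\in\mathscr U,\ \|u\|\le\sigma\}.$$
Replacing $F(x)$ by $F(Ox)$, with $O$ orthogonal, replaces $u$ by $uO$. By the polar decomposition, the maximizing $u$ can therefore be taken non-negative definite. Fix this $u$ and a corresponding $F$. Then $\|u\|_{\rm HS}^2\le\sigma\beta$.

*Step 2: linearization.* Let $F=\sum_{m\ge0}F_m$ be the Hermite expansion. Then $F_1(x)=ux$ and $\sum_{m\ge1}\|F_m(G)\|_2^2\le\Delta^2$. For $|\rho|\le1$ the map
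$$T_\rho F(x)=EF\big(\rho x+\sqrt{1-\rho^2}\,G\big)=\sum_m\rho^mF_m(x)$$
also takes values in $\operatorname{conv}\mathscr N$.

By Bernstein's inequality, a polynomial $f$ of degree at most $l$ satisfies $|f'(0)|\le2l\max_{|\rho|\le1/2}|f(\rho)|$. By the Hahn–Banach theorem there is a signed measure $\mu$ on $[-\frac12,\frac12]$, of total variation at most $2l$, with $\int f\,d\mu=f'(0)$ for all such $f$. In particular $\mu$ has total mass zero, so
$$\int T_\rho F\,d\mu(\rho)=\alpha(F_+-F_-),$$
where $0<\alpha\le l$ and $F_\pm$ take values in $\operatorname{conv}\mathscr N$.

In this map the term $F_1$ is retained and the other terms of degree at most $l$ vanish. Those of higher degree are multiplied by numbers of modulus at most $l2^{-l}$. Since $2^{-l/2}\Delta\le\varepsilon$, we obtain
$$\alpha E\langle F_+(G)-F_-(G),G\rangle=\beta,\qquad \alpha\|F_+(G)-F_-(G)\|_2\le\sqrt{\sigma\beta}+l\varepsilon. \tag{3.2}$$

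*Step 3: rounding.* Since $K$ is convex, the midpoint of two points of $\mathscr N$ is within $2\varepsilon$ of a point of $\mathscr N$. Fix such a point for each pair, and let $\mathscr E$ be the set of resulting errors. It has at most $e^{2D}$ elements, each of norm at most $2\varepsilon$. Thus $w(\mathscr E)\le4\varepsilon\sqrt D$.

Given $G$, draw $2^l$ independent points of $\mathscr N$ with mean $F_+(G)$, and let $Y_+$ be their average. Then
$$E[Y_+\mid G]=F_+(G),\qquad \|Y_+-F_+(G)\|_2\le2^{-l/2}\Delta\le\varepsilon.$$
Group the points in pairs and replace each pair by its rounded midpoint. This halves the number of points and subtracts an element of $\operatorname{conv}\mathscr E$ from their average. After $l$ rounds we have
$$Y_+=Z_++e_+,\qquad Z_+\in\mathscr N,\quad e_+\in l\operatorname{conv}\mathscr E.$$
Do the same for $F_-$, and put $Z=\alpha(Z_+-Z_-)$. By (3.2),
$$\beta\le E\langle Z,G\rangle+8l^2\varepsilon\sqrt D,\qquad \|Z\|_2\le\sqrt{\sigma\beta}+Cl^2\varepsilon .$$

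The vector $Z$ takes at most $e^{2D}$ values. The maximum of the squares of that many standard normal variables has mean at most $CD$. The Cauchy–Schwarz inequality therefore gives $E\langle Z,G\rangle\le C\sqrt D\,\|Z\|_2$. Since $l^2\varepsilon\sqrt D=\sigma D$,
$$\beta\le C\sqrt{\sigma D\beta}+C\sigma D,$$
and hence $\beta\le C\sigma D$.

*Step 4: the subspace.* Let $U$ attain (3.1). Then $\|U\|_{\rm tr}\le CD$ and $w((I-U)\mathscr N)\le C\sigma D$. By the singular value decomposition, $U=U_1+U_2$ with $\operatorname{rank}U_1\le CD$ and $\|U_2\|\le\frac12$. Let $V$ be the range of $(I-U_2)^{-1}U_1$. Then
$$P_V^\perp=P_V^\perp(I-U_2)^{-1}(I-U).$$
By (2.3), the set $\mathscr N'=P_V^\perp\mathscr N$ has width at most $2w((I-U)\mathscr N)$. This completes the proof. ∎

The next lemma passes between widths and $\Phi_n$.

**LEMMA 3.1.** *Let $D\ge1$, $\Lambda\ge1$ and $\varepsilon=\sqrt{D/n}$.*

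*(a) If $\Phi_n(A)\le\varepsilon^2$, then $A$ lies within $2\varepsilon$ of a finite set of width at most $CL\varepsilon\sqrt D$.*

*(b) If $A$ lies within $2\varepsilon$ of a finite set of width at most $\Lambda\varepsilon\sqrt D$, then $\Phi_n(A)\le C\Lambda^2\varepsilon^2$.*

*(c) If $T$ is the average of linear contractions $T_g$ under a probability measure, then $\Phi_n(TA)\le CL^2\sup_g\Phi_n(T_gA)$.*

**PROOF.** (a) For $\delta\ge2\varepsilon$ the hypothesis gives $\delta\sqrt{H(A,\delta)}\le\varepsilon\sqrt D$. Let $\mathscr N_i$ be the set of centres of a minimal cover of radius $2^i\varepsilon$, $i\ge1$. Each point of $\mathscr N_i$ is within $3\cdot2^i\varepsilon$ of $\mathscr N_{i+1}$. By (2.3), $w(\mathscr N_i)\le w(\mathscr N_{i+1})+C\varepsilon\sqrt D$. For some $i\le CL$ the set $\mathscr N_i$ is a single point. Thus $\mathscr N_1$ is the required set.

(b) By (2.3),
$$w(A')\le(\Lambda+3)\varepsilon\sqrt D\quad\text{for all }A'\subset A\text{ with }|A'|\le e^D. \tag{3.3}$$
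A maximal $\delta$-separated subset of $A$ has at least $e^{H(A,\delta)}$ points. So (3.3) and Sudakov's inequality give
$$\delta\sqrt{\min\{H(A,\delta),D\}}\le C\Lambda\varepsilon\sqrt D.$$
If $H(A,\delta)\ge D$, then $\delta\le C\Lambda\varepsilon$. Otherwise $\delta\sqrt{H(A,\delta)/n}\le C\Lambda\varepsilon^2$. Note that only (3.3) was used.

(c) Let $\theta$ be the supremum, and let $c\le1$ be the constant in (2.2). If $\theta<c/n$, every $T_gA$ has squared diameter at most $\theta/c$. The same is then true of $TA$, and (2.2) applies.

Otherwise take $D=n\theta/c$. By (a), every $T_gA$ satisfies (3.3) with $\Lambda=CL$. By convexity of the width, so does $TA$, and the proof of (b) applies. ∎

**COROLLARY 3.1.** *If $K$ is the closed convex hull of $A$, then*
$$cL^{-2}\Psi_n(A)\le r_n(K)\le CL\,\Psi_n(A).$$

**PROOF.** If the diameter is at most $n^{-1/2}$, use (2.2). Otherwise both quantities are at least $c/n$, so additive terms $1/n$ can be absorbed.

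For the left inequality, put $\varepsilon^2=2r_n(K)+1/n$ and $D=n\varepsilon^2$. Then $H(K,\varepsilon)\le D$, and Theorem 3.1 applies with $l\le CL$. Lemma 3.1(b), with $L\varepsilon$ and $L^2D$ in place of $\varepsilon$ and $D$, gives $\Phi_n(P_V^\perp A)\le CL^2\varepsilon^2$. Also $\dim V/n\le C\varepsilon^2$.

For the right inequality, fix $V$ and put $\varepsilon^2=\Phi_n(P_V^\perp A)+1/n$ and $D=n\varepsilon^2$. By Lemma 3.1(a), $P_V^\perp K$ lies within $2\varepsilon$ of a polytope of width at most $CL\varepsilon\sqrt D$. By Sudakov's inequality, this polytope has entropy at most $CLD$ at radius $\varepsilon\sqrt L$. The projection of $K$ onto $V$ has entropy at most $CL\dim V$ at radius $\varepsilon$. Hence $r_n(K)\le CL(\varepsilon^2+\dim V/n)$. ∎

### 3b. Minimax risk for $\bar p$

The following lemma is the usual relation between risk and entropy, in the form needed for averages. For an orthogonal projection $P$, let $\rho_n(P)$ be the minimax risk for estimating $P\bar p$.

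**LEMMA 3.2.** *Assume $(B_2)$, and let $\Delta$ be the diameter of $P\mathscr K$.*

*(a) If $\Lambda\ge1$ and $\|Pf\|_\infty\le\Lambda\|f\|_\infty$ for all bounded $f$, then $\rho_n(P)\le C\Lambda\,r_n(P\mathscr K)$.*

*(b) Suppose there are a function $f_0$ and $0<\kappa\le1$ such that, for every $f\in\mathscr K$, the function $f_0+\kappa Pf$ belongs to $\mathscr K$ and is at least $1/(2M)$. Then*
$$\kappa^2r_n(P\mathscr K)\le CL\,(\rho_n(P)+\Delta^2/n).$$

**PROOF.** (a) Take a $2\varepsilon$-net in $P\mathscr K$ with at most $e^H$ elements, where $H=H(P\mathscr K,\varepsilon)<\infty$. Let $\hat g$ minimize $\|g\|^2-2n^{-1}\sum g(X_i)$ over the net, and let $g_0$ be a net point nearest to $P\bar p$. Write $\xi_n(h)=n^{-1}\sum h(X_i)-\int h\bar p$. Since $\int g\bar p=\langle g,P\bar p\rangle$ on the net,
$$\|\hat g-P\bar p\|^2\le4\varepsilon^2+2\xi_n(\hat g-g_0).$$
For $h=g-g_0$ we have $|h|\le2\Lambda M$ and $\operatorname{var}h(X_i)\le M\|h\|^2$. By Bernstein's exponential inequality, with probability at least $1-e^{-x}$ all these $h$ satisfy
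$$\xi_n(h)\le C\|h\|\sqrt{(H+x)/n}+C\Lambda(H+x)/n.$$
Solving for the error and integrating over $x$ bounds the risk by $C\varepsilon^2+C\Lambda(H+1)/n$. If $H>0$ then $H+1\le CH$. If $H=0$ the error is at most $2\varepsilon$. Now minimize over $\varepsilon$.

(b) Let $f$ be a finite mixture of members of $\mathscr F$, and draw $p_1,\dots,p_n$ independently from its mixing distribution. The $X_i$ are then i.i.d. with density $f$, and $E\|P(\bar p-f)\|^2\le\Delta^2/n$. So an estimator with maximum risk $\rho$ for $P\bar p$ has risk at most $2\rho+2\Delta^2/n$ for $Pf$ under i.i.d. sampling. By Fatou's lemma this extends to all $f\in\mathscr K$. It suffices to bound the i.i.d. risk from below.

We may assume $r=r_n(P\mathscr K)>0$. The entropy of $P\mathscr K$ at radius $\sqrt{r/2}$ is at least $nr/2$. By (2.2), it vanishes after at most $CL$ doublings of the radius. So for some $\varepsilon\ge\sqrt{r/2}$,
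$$H(P\mathscr K,\varepsilon)-H(P\mathscr K,2\varepsilon)\ge h:=cnr/L .$$
Consequently $P\mathscr K$ contains $N\ge\max(2,e^h)$ points with mutual distances between $\varepsilon$ and $4\varepsilon$.

By convexity we can contract them to points $g_1,\dots,g_N\in P\mathscr K$ with mutual distances between $\varepsilon'$ and $4\varepsilon'$, where $\varepsilon'=c_1\sqrt{h/n}$ and $c_1$ is small. The $n$-fold products of the densities $f_0+\kappa g_i$ have mutual Kullback–Leibler divergences at most $32Mc_1^2\log N$. Fano's lemma, or Pinsker's inequality for small $N$ (see Tsybakov (2009)), bounds the i.i.d. risk below by $c\kappa^2h/n$. ∎

**THEOREM 3.2.** *For every family satisfying $(B_2)$ and $(B_3)$,*
$$cL^{-3}\Psi_n(\mathscr F)-C/n\ \le\ R_n^{(0)}\ \le\ CL\,\Psi_n(\mathscr F).$$

**PROOF.** Apply Lemma 3.2 with $P=I$, $\Lambda=1$, $f_0=p_0/2$ and $\kappa=\frac12$, and then Corollary 3.1. ∎

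**NOTE.** The choice $V=\{0\}$ gives a bound of the kind found in the work on convex hulls cited in Section 1. The theorem says that removing a linear subspace first is, up to logarithms, the only possible improvement.

### 3c. Minimax risk for $\partial^\nu\bar p$

For a vector $j$ of $k$ non-negative integers, let
$$\Gamma_j=\{\xi\in Z^k:\ \lfloor2^{j_m-1}\rfloor\le|\xi_m|<2^{j_m}\text{ for all }m\}.$$
These blocks partition $Z^k$. With $0^0=1$, put
$$\omega_j=\max_{\xi\in\Gamma_j}\xi^{2\nu},\qquad \theta_j=\min_{S\subset\Gamma_j}\big\{|S|/n+\Phi_n(P_{\Gamma_j\setminus S}\mathscr F)\big\}.$$

**THEOREM 3.3.** *Let $\mathscr F$ be translation invariant and satisfy $(B_1)$ and $(B_2)$. Then $R_n^{(\nu)}\preceq\sum_j\omega_j\theta_j$. If moreover $\nu=0$ or $(B_4)$ holds, then*
$$R_n^{(\nu)}\approx\sum_j\omega_j\theta_j .$$

**PROOF.** Write $P_j=P_{\Gamma_j}$, and let $\tau_y$ denote translation by $y$. We first show that
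$$\Psi_n(P_j\mathscr F)\le\theta_j\le CL^2\Psi_n(P_j\mathscr F). \tag{3.4}$$
The left inequality is immediate. For the right one, let $V$ have an orthonormal basis $(v_i)$. The average of $\tau_{-y}P_V^\perp\tau_y$ over $y\in\mathbb T$ is the Fourier multiplier with symbol $1-u(\xi)$, where
$$u(\xi)=\sum_i|\hat v_i(\xi)|^2,\qquad \sum_\xi u(\xi)=\dim V.$$
The set $S=\{\xi\in\Gamma_j:u(\xi)>\frac12\}$ has at most $2\dim V$ elements, and $1-u\ge\frac12$ on $\Gamma_j\setminus S$. Since $P_j\mathscr F$ is translation invariant, Lemma 3.1(c) and (2.1) give
$$\Phi_n(P_{\Gamma_j\setminus S}\mathscr F)\le CL^2\Phi_n(P_V^\perp P_j\mathscr F).$$
This proves (3.4).

By $(B_1)$,
$$\omega_j\sup_{p\in\mathscr F}\|P_jp\|^2\le C2^{-2(s-|\nu|)\max_mj_m}. \tag{3.5}$$
So for a suitable $C$, the blocks with $\max_mj_m>CL$ contribute $O(1/n)$ both to $\|\partial^\nu\bar p\|^2$ and to $\sum\omega_j\theta_j$. We discard them, leaving at most $CL^k$ blocks.

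On $\Gamma_j$ we have $4^{-|\nu|}\omega_j\le\xi^{2\nu}\le\omega_j$. By Parseval's identity, with $j$ running over the remaining blocks,
$$c\max_j\omega_j\rho_n(P_j)\le R_n^{(\nu)}\le C\sum_j\omega_j\rho_n(P_j)+C/n. \tag{3.6}$$
Each remaining $P_j$ is convolution with a product of Dirichlet kernels and differences of such kernels, whose $L_1$ norm is at most $\Lambda=CL^k$. The upper bound now follows from Lemma 3.2(a), Corollary 3.1, (3.4) and (3.6).

For the lower bound it suffices, by Corollary 3.1 and (3.4), to show that $\omega_jr_n(P_j\mathscr K)\preceq R_n^{(\nu)}$ for each remaining block. Averaging over translations shows that $1\in\mathscr K$, so $(B_3)$ holds. If $\nu=0$, use $r_n(P_j\mathscr K)\le r_n(\mathscr K)$ and Lemma 3.2(b) with $P=I$.

If $\nu\ne0$, we may assume $j\neq0$, since $\omega_0=0$. By $(B_4)$ and invariance, $1\pm\tau_y(f-1)/M\in\mathscr K$ for all $f\in\mathscr K$ and all $y$. Now $P_jf=P_j(f-1)$ is an integral of translates of $f-1$ with total absolute weight at most $\Lambda$. Hence $1+P_jf/(M\Lambda)\in\mathscr K$. Its average with the constant $1$ lies in $\mathscr K$ and is at least $\frac12$.

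Lemma 3.2(b) therefore applies with $f_0=1$ and $\kappa=1/(2M\Lambda)$. Multiply its conclusion by $\omega_j$. The term $\omega_j\Delta^2/n$ is $O(1/n)$ by (3.5), and (3.6) finishes the proof. ∎

### 3d. Rates of convergence

Let $\mathscr Q$ be a set of functions on $R^k$, called shapes. We assume that $0\in\mathscr Q$, that every $q\in\mathscr Q$ vanishes outside $\{|x|\le\frac18\}$, and that
$$\|q\|_\infty\le M,\qquad\|q\|_{W^s}\le M,\qquad\text{where }s>|\nu|.$$
For $g=(y,t,O)$ with $y\in\mathbb T$, $1\le t\le2$ and $O$ orthogonal, let $q_g$ be the periodization of $t^kq(tO(x-y))$. Its Fourier coefficients are
$$\hat q_g(\xi)=e^{-2\pi i\xi\cdot y}\,\hat q(O\xi/t). \tag{3.7}$$

The *family generated by* $\mathscr Q$ consists of the functions $p_{q,g}=q_g+1-\int q$, which we assume to be non-negative. If $q$ is a density, then $p_{q,g}$ is just a shifted, rotated and rescaled copy of it. If $|q|\le2^{-k-1}$, then $p_{q,g}$ is automatically non-negative and is a perturbation of the uniform density.

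The generated family is translation invariant and satisfies $(B_1)$ and $(B_2)$ with a larger $M$. It satisfies $(B_4)$ if $\mathscr Q=-\mathscr Q$.

For $\lambda=1,2,4,\dots$, let $\Pi_\lambda$ be the projection of $L_2(R^k)$ onto the frequencies $\lambda\le|\eta|<2\lambda$.

**THEOREM 3.4.** *Let $\mathscr F$ be generated by $\mathscr Q$. If $\nu\neq0$, assume that $\mathscr Q=-\mathscr Q$. Then*
$$R_n^{(\nu)}\approx\sum_\lambda\lambda^{2|\nu|}\min\{\lambda^k/n,\ \Phi_n(\Pi_\lambda\mathscr Q)\}. \tag{3.8}$$

**PROOF.** We compare (3.8) with the sum in Theorem 3.3. In both sums, frequencies below $CL^3$ contribute at most $CL^C/n$, and frequencies above a suitable power of $n$ contribute $O(1/n)$. So we need only consider $CL^3\le\lambda\le n^C$. Below, $\zeta$ denotes a quantity that is $O(n^{-m})$, where the constant $m$ can be taken as large as we please. Such terms are harmless even after multiplication by $\lambda^{2|\nu|}$.

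*Localization.* Put $C_0=4\sqrt k$. Choose a radial function $\psi$ such that

- $0\le\hat\psi\le1$ and $\hat\psi=1$ on $\{1/C_0\le|\eta|\le C_0\}$;
- $\hat\psi=0$ outside $\{1/(2C_0)\le|\eta|\le2C_0\}$;
- $|\psi(x)|\le C\exp(-c|x|^{1/2})$.

A cut-off function $\hat\psi$ of Gevrey class 2 will do. Let $\psi_\lambda(x)=\lambda^k\psi(\lambda x)$ and $B=\{|x|\le\frac14\}$, and put
$$q^\lambda=1_B\cdot(\psi_\lambda*q),\qquad A_\lambda=\{q^\lambda:q\in\mathscr Q\}\subset L_2(B).$$
Outside $B$ we have $|\psi_\lambda*q(x)|\le C\lambda^k\exp(-c(\lambda|x|)^{1/2})$. Since $\lambda\ge L^3$, the discarded part and its periodizations have norm at most $\zeta$. By (2.1),
$$c\,\Phi_n(\Pi_\lambda\mathscr Q)-\zeta\le\Phi_n(A_\lambda)\le C\sum_{\lambda/C\le\lambda'\le C\lambda}\Phi_n(\Pi_{\lambda'}\mathscr Q)+\zeta. \tag{3.9}$$
The map $J_gf=t^{-k/2}f_g$ is an isometry of $L_2(B)$ into $L_2(\mathbb T)$, and by (3.7),
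$$\|t^{k/2}J_gq^\lambda-\psi_{t\lambda}*p_{q,g}\|\le\zeta. \tag{3.10}$$

*Upper bound.* Let $\max_m2^{j_m}=\lambda$. Then $\hat\psi(\xi/(t\lambda))=1$ on $\Gamma_j$. By (3.10), for each fixed $g$ the set $\{P_jp_{q,g}:q\in\mathscr Q\}$ has $\Phi_n$ at most $C\Phi_n(A_\lambda)+\zeta$. Each of these sets contains $0$. By (3.7), $P_jp_{q,g}$ is Lipschitz in $g$ with constant at most $n^C$. So $P_j\mathscr F$ lies within $\zeta$ of a union of $n^C$ such sets.

The entropy of this union at radius $2\delta$ is at most $CL$ times the largest entropy of the individual sets at radius $\delta$. When that largest entropy is zero, this holds because the sets share the point $0$. Taking $S=\Gamma_j$ and $S=\emptyset$ in turn, we get
$$\theta_j\le\min\{\lambda^k/n,\ CL\,\Phi_n(A_\lambda)\}+\zeta .$$
Multiply by $\omega_j\le\lambda^{2|\nu|}$, use (3.9), and sum over $j$.

*Lower bound.* Let $\Omega=\{\xi\in Z^k:\lambda/(2C_0)\le|\xi|\le4C_0\lambda\}$, and let $\gamma$ be a small constant to be chosen. A bounded number of blocks meet $\{\xi\in\Omega:\min_m|\xi_m|\ge\gamma\lambda\}$, and each of them has $\omega_j\ge(\gamma\lambda)^{2|\nu|}$. Let $\theta$ be the sum of $\theta_j$ over these blocks. By (3.9) it suffices to prove
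$$\min\{\lambda^k/n,\ \Phi_n(A_\lambda)\}\le CL^2\theta+\zeta. \tag{3.11}$$
This is clear if $n\theta\ge\gamma\lambda^k$, so suppose that $n\theta<\gamma\lambda^k$.

Let $S$ consist of the points of $\Omega$ that either have $\min_m|\xi_m|<\gamma\lambda$ or belong to a minimizing set chosen for one of these $\theta_j$. Then
$$|S|\le C_1\gamma\lambda^k,\qquad \Phi_n(P_{\Omega\setminus S}\mathscr F)\le C\theta,$$
where $C_1$ does not depend on $\gamma$, since we may assume $\lambda\ge1/\gamma$. Convolution with $\psi_{t\lambda}$ is a contraction whose symbol vanishes outside $\Omega$. So (3.10) gives, for every $g$,
$$\Phi_n\big(J_g^*(I-P_S)J_gA_\lambda\big)\le C\theta+\zeta. \tag{3.12}$$

Now take $y$, $t$ and $O$ independent and uniform. The operator in (3.12) has mean $I-U$, where $U=E[J_g^*P_SJ_g]$ is non-negative definite. The vector $O\xi/t$ has a density bounded by $C|\xi|^{-k}$. By (3.7) and Plancherel's theorem,
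$$\langle Uf,f\rangle=\sum_{\xi\in S}E\big[t^{-k}|\hat f(O\xi/t)|^2\big]\le C_2\gamma\|f\|^2 ,$$
with $C_2$ independent of $\gamma$. Choose $\gamma$ so that $\|U\|\le\frac12$. Lemma 3.1(c) bounds $\Phi_n((I-U)A_\lambda)$ by $CL^2\theta+\zeta$. Applying $(I-U)^{-1}$ and (2.1) gives (3.11). ∎

The sum (3.8) can be evaluated when the shapes obey power laws. Let $b>|\nu|$ and $0\le d\le k$, and write $\Pi^\lambda=\sum_{\lambda'\ge\lambda}\Pi_{\lambda'}$. Consider the following conditions, for all dyadic $\lambda$.

$(C_1)$ $\|\Pi_\lambda q\|\le C\lambda^{-b}$ for all $q\in\mathscr Q$.

$(C_2)$ $H(\Pi_\lambda\mathscr Q,\delta\lambda^{-b})\le C\lambda^d\delta^{-2}$ for $0<\delta\le1$.

$(C_3)$ $H(\Pi^\lambda\mathscr Q,c\lambda^{-b})\ge c\lambda^d$.

From here on, constants may also depend on $b$, $d$ and the constants in these conditions. It is enough to check $(C_3)$ for large $\lambda$.

**COROLLARY 3.2.** *Under the assumptions of Theorem 3.4 and $(C_1)$–$(C_3)$, we have $R_n^{(\nu)}\approx n^{-a}$, with $a$ given by (1.1). For large $n$, every estimator of the form $n^{-1}\sum_iK_n(x-X_i)$ with $K_n\in L_2(\mathbb T)$ has maximum risk at least $cn^{-2(b-|\nu|)/(2b+k)}$.*

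**PROOF.** By $(C_1)$ and $(C_2)$,
$$\Phi_n(\Pi_\lambda\mathscr Q)\le C\min\{\lambda^{-2b},\ \lambda^{d/2-b}n^{-1/2}\}.$$
By $(C_1)$, frequencies above a large constant multiple of $\lambda$ can be dropped from $(C_3)$ at the cost of halving the radius. Entropy is subadditive over the remaining bands, of which there are boundedly many. So some $\lambda'\in[\lambda,C\lambda]$ satisfies
$$H(\Pi_{\lambda'}\mathscr Q,c\lambda^{-b})\ge c\lambda^d. \tag{3.13}$$
For this $\lambda'$ the bound on $\Phi_n$ is attained up to a constant. Thus (3.8) is, up to logarithms,
$$\max_\lambda\ \lambda^{2|\nu|}\min\{\lambda^k/n,\ \lambda^{d/2-b}n^{-1/2},\ \lambda^{-2b}\}.$$
The three terms are the smallest in turn, with changes at $\lambda_1=n^{1/(2b+2k-d)}$ and $\lambda_2=n^{1/(2b+d)}\ge\lambda_1$. The expression increases before $\lambda_1$, decreases after $\lambda_2$, and is monotone between them. Its values at $\lambda_1$ and $\lambda_2$ give the two exponents in (1.1).

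For the second assertion take $\lambda$ of order $n^{1/(2b+k)}$. By (3.13), there are $q\in\mathscr Q$ and $\rho$ of order $\lambda$ such that the integral of $|\hat q|^2$ over $\{\rho\le|\eta|\le\sqrt2\rho\}$ is at least $c\lambda^{-2b}$. Take all $p_i$ equal to $p=p_{q,g}$, with $g$ uniform. If $\sqrt2\rho\le|\xi|\le2\rho$, then $O\xi/t$ has density at least $c\lambda^{-k}$ on that annulus. Hence $E|\hat p(\xi)|^2\ge c/n$. Also $|\hat p(\xi)|^2\le\frac12$ for large $n$, by $(B_1)$.

The risk of the kernel estimator at frequency $\xi$ is
$$|\hat K_n(\xi)-(2\pi i\xi)^\nu|^2|\hat p(\xi)|^2+|\hat K_n(\xi)|^2(1-|\hat p(\xi)|^2)/n.$$
Its mean over $g$ is at least $c\xi^{2\nu}/n$. Summing over these $\xi$ gives $c\lambda^{2|\nu|+k}/n$, as required. ∎

**NOTE.** For $d<k$, the first exponent in (1.1) is the smaller exactly when $2b>d+4|\nu|$. It is the classical $k$-variate exponent for smoothness $b+(k-d)/2$. In this range the average is estimated as if it had half a derivative more for each unit by which $d$ falls short of $k$.

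## 4. Families satisfying $(C_1)$–$(C_3)$

In each example the shapes are bounded by $2^{-k-1}$, so the generated functions are densities.

**Densities rough in $d$ unknown directions.** Let $1\le d\le k$ be an integer and let $b>|\nu|$. Take
$$q(x)=h(x_1,\dots,x_d)\,\chi(x_{d+1},\dots,x_k).$$
Here $\chi$ is a fixed non-zero smooth function with $|\chi|\le1$, omitted if $d=k$. The function $h$ is arbitrary subject to $\|h\|_{W^b}\le1$ and $|h|\le2^{-k-1}$. Both vanish outside the ball of radius $\frac1{16}$. Then $\mathscr Q=-\mathscr Q$, and $\mathscr Q$ is bounded in $W^b$, which gives $(C_1)$.

For $(C_2)$, note that $\|\Pi_\lambda q\|\le C\lambda^d\|h\|_{W^{-d}}$. In $W^{-d}$, the admissible $h$ have entropy at most $C\varepsilon^{-d/(b+d)}$ at radius $\varepsilon$ (Edmunds and Triebel (1996), Section 3.3). Taking $\varepsilon=c\delta\lambda^{-b-d}$ gives the bound $C\lambda^d\delta^{-d/(b+d)}$.

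For $(C_3)$, take $h(z)=c\lambda^{-b}\sum_i\sigma_i(\partial_1\varphi)(\lambda z-i)$. Here $\varphi$ is a smooth bump in the unit cube, $\sigma_i\in\{0,1\}$, and $i$ runs over about $c\lambda^d$ lattice points near the origin. The Varshamov–Gilbert lemma gives $\exp(c\lambda^d)$ such shapes at mutual distance at least $c\lambda^{-b}$.

Each difference has the form $\partial_1F$ with $\|F\|\le C\lambda^{-b-1}$. Its part at frequencies below $\kappa\lambda$ therefore has norm at most $C\kappa\lambda^{-b}$. For a small constant $\kappa$ the shapes remain separated when this part is removed, which is $(C_3)$ at frequency $\kappa\lambda$.

So (1.1) holds for every partial derivative of order less than $b$. For example, let $b=2$, $d=1$, $k=3$ and $\nu=0$. A single density can be estimated with risk $O(n^{-4/5})$, by least squares over a net of $\mathscr F$. The average has minimax risk $\approx n^{-2/3}$, while kernel estimators have risk at least $cn^{-4/7}$. The entropy exponent $d/b$ of $\mathscr F$ does not involve $k$, so the entropy of a family does not by itself determine the rate for its averages.

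**Densities with an edge.** Let $k\ge2$ and $\alpha\ge k-1$, and let $\mathscr Q$ consist of $0$ and the functions
$$q(x)=\chi(x)\,1\{x_k>\phi(x_1,\dots,x_{k-1})\}.$$
Here $\phi$ ranges over the unit Hölder ball of order $\alpha$, and $\chi$ is a fixed smooth cut-off that is a positive constant near the origin. We take $\nu=0$, $b=\frac12$ and $d=(k-1)/\alpha\le1$.

Since $\phi$ is Lipschitz, $\|\tau_yq-q\|^2\le C|y|$. This gives $(C_1)$ and a bound in $W^s$ for $s<\frac12$. The Hölder ball has entropy $O(\varepsilon^{-d})$ in the supremum norm on a bounded set. Hence $H(\mathscr Q,\varepsilon)\le C\varepsilon^{-2d}$, which gives $(C_2)$.

For $(C_3)$, take $\phi(z)=c\lambda^{-1}\sum_i\sigma_i\varphi(\lambda^{1/\alpha}z-i)$. As before, we obtain $\exp(c\lambda^d)$ shapes at mutual squared distance at least $c/\lambda$. On each line parallel to the $x_k$ axis, a difference is bounded and is supported in an interval of length $C/\lambda$. Its squared norm at frequencies $|\eta_k|\le\kappa\lambda$ is thus at most $C\kappa/\lambda$, and $(C_3)$ follows.

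Therefore
$$R_n^{(0)}\approx n^{-(k+1-d)/(2k+1-d)}.$$
For $\alpha>k-1$ this is slower by a power of $n$ than the familiar rate $n^{-1/(1+d)}$ for a single edge (Korostelev and Tsybakov (1993)).

**One shape with a singularity of gamma type.** Let $\mathscr Q=\{0,q,-q\}$ with $q(x)=(x_1)_+^{\gamma-1}\chi(x)$. Here $\gamma\ge1$, $\gamma>|\nu|+\frac12$, and $\chi$ is a product of smooth univariate cut-offs with $\chi(0)\ne0$. The Fourier transform of the factor in $x_1$ has modulus asymptotic to $c|\eta_1|^{-\gamma}$, and those of the other factors decrease rapidly. So $(C_1)$–$(C_3)$ hold with $b=\gamma-\frac12$ and $d=0$, and
$$a=\min\Big\{\frac{2b+k-2|\nu|}{2b+2k},\ 1-\frac{|\nu|}{b}\Big\}.$$
This case serves as a check. For $k=1$ it shows the two regimes familiar from wavelet thresholding (Donoho et al. (1996)). For $\nu=0$ and integer $\gamma$, it agrees with the entropy exponent of Siegel and Xu (2024).

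## 5. Final Remarks

Theorem 3.2 uses no property of the torus. It holds for densities with respect to any probability measure, with loss in the corresponding $L_2$ space. All the theorems also hold, with the same proofs, for an i.i.d. sample from an unknown member of $\mathscr K$.

The rotations matter in Theorem 3.4. Let $\mathscr F$ consist of the products of $k$ univariate densities bounded in $W^b$ and in the supremum norm, with $b>|\nu|$ and with the axes fixed. Then $\theta_j\le C\min\{2^m/n,\,2^{-2bm}\}$, where $m=j_1+\dots+j_k$. Theorem 3.3 gives
$$R_n^{(\nu)}\preceq n^{-2(b-\nu_*)/(2b+1)},\qquad \nu_*=\max_i\nu_i,$$
which is the univariate rate. By contrast, when the rough direction may change from one observation to the next, the first example of Section 4 with $d=1$ gives a slower rate for $\bar p$ whenever $k\ge2$ and $b>\frac12$.

The results have the following limitations.

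(1) The powers of $\log n$ have not been optimized.

(2) The estimators search over nets that depend on $\mathscr F$. No claim is made about their computation or about adaptation to an unknown family.

(3) For $\nu\ne0$, the lower bounds are proved only under translation invariance and $(B_4)$. These conditions allow one block of frequencies to be varied while the others are held fixed.
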